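\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\pp}{\mathrm{p}}
\newcommand{\pc}{\mathrm{c}}
\newcommand{\ps}{\mathrm{s}}
\newcommand{\pu}{\mathrm{u}}
\newcommand{\pv}{\mathrm{v}}
\newcommand{\pz}{\mathrm{z}}
\newcommand{\matrp}{\mathbf{P}}
\newcommand{\true}{\mathit{true}}

\title{On Conditioning on Low-Rank Binary Evidence\\ with Two Evidence-Free Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference computes marginals of many relational models in time polynomial in the number of objects, but observing a binary relation can make the task intractable.
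Van den Broeck and Darwiche showed that it stays tractable when the relation has bounded \emph{Boolean rank}.
Their proof calls on an algorithm for Boolean matrix factorization and on a theorem about unary evidence.
We give a short proof that uses neither: the posterior is recovered, by rounding, from \emph{two evidence-free marginals} of fixed extensions of the model.
Like the original, our proof needs liftability to survive an extension of the model.
We state this hypothesis precisely and show that it holds whenever the original argument applies.
We also show that liftability of the unextended model alone is not enough, unless $\mathrm{NETIME}=\mathrm{ETIME}$.
\end{abstract}

\section{Introduction}

A statistical relational model, such as a Markov logic network (MLN)~\citep{RD06}, uses a few first-order formulas to describe a distribution over a large number of ground atoms.
Objects that the formulas do not name are \emph{interchangeable}, and lifted inference turns this fact into speed.
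For MLNs with two logical variables per formula, for instance, evidence-free marginals take time polynomial in the number of objects~\citep{VdB11}.
Such models are called \emph{domain-liftable}.

Observations tell objects apart.
Van den Broeck and Davis~\citep{VdBD12} showed that compiled first-order circuits can still be conditioned efficiently on \emph{unary} relations, whereas conditioning on \emph{binary} relations is \#P-hard.
Van den Broeck and Darwiche~\citep{VdBD13} then found a tractable case: binary evidence of bounded Boolean rank.
Their theorem is the subject of this paper.
A different case, evidence of bounded treewidth in two-variable models, was recently settled by K\r{u}la et al.~\citep{Kula25}.

The proof in~\citep{VdBD13} rests on two imported results.
It factorizes the evidence matrix with an algorithm of Miettinen~\citep{Mie09}, and passes the factors to the unary evidence theorem of~\citep{VdBD12}.
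The simplest general treatment of the second step that we know of is due to Wang et al.~\citep[Appendix~A]{Wang24}.
They use symmetry to replace unary evidence by cardinality constraints.
Ku\v{z}elka~\citep[Propositions~4 and~5]{Kuz21} removes such constraints by interpolating through polynomially many weighted model counts.
This route requires an algorithm that returns partition functions and accepts weights as part of its input.

Our \emph{first contribution} is a direct proof.
We color the objects by their rows and columns, make the coloring random, and weight it so that the quantity we need becomes one digit of a large number.
The proof involves no factorization algorithm, circuits, cardinality constraints or interpolation.
It asks for two marginals, in models whose weights are fixed.

The ingredients are known.
Merging equal rows and columns is the standard first step in algorithms for biclique cover~\citep{FMPS09}.
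The symmetry between colorings with equal class sizes is the one used by Wang et al.~\citep{Wang24} (see also~\citep{NVdB14}).
Packing several counts into one exponent is Kronecker substitution, as in~\citep{Kuz21}, and reading coefficients off one large evaluation is familiar from counting reductions~\citep{Val79}.
Jaeger~\citep{Jae15} uses atoms of arity zero to compare the weights of two sets of worlds.
What we add is a way to combine these inside a fixed MLN.

Our \emph{second contribution} concerns the hypothesis.
The analysis in~\citep{VdBD13} is set up for domain-liftable \emph{classes} of models, and its proof asserts that liftability is kept when the model is extended with new unary predicates.
We make a closure property of this kind an explicit hypothesis.
It loses no model that the original argument covers (Proposition~\ref{prop:noloss}).
If one asks only that the given MLN be domain-liftable, the statement is false under a standard complexity assumption (Proposition~\ref{prop:literal}), so we do not claim it in that form.

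\section{Encoding Binary Relations by Colors}

We begin with notation, and then show that low-rank evidence is described by a coloring of the objects with few colors.

\subsection{Background}

An MLN $\Delta$ is a finite set of function-free first-order formulas, which may mention constants.
Each formula is either \emph{hard}, or \emph{soft} with a positive \emph{factor} $\lambda$ (the exponential of its weight).
Over a domain $D$ of $m$ objects, a \emph{world} assigns truth values to all ground atoms.
As usual for exact inference~\citep{Jae15,Kuz21}, factors are rational, probabilities are returned as fractions, and time is counted in bit operations.

We scale the weights of worlds to be integers.
A world that violates a grounding of a hard formula has weight~$0$.
Otherwise its weight is a product over the groundings of the soft formulas, where a formula with factor $\lambda=x/y$ contributes $x$ for each true grounding and $y$ for each false one.
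Let $W(g)$ be the total weight of the worlds that satisfy $g$, so that $\Pr_m(g)=W(g)/W(\true)$.
For fixed $\Delta$, the integer $W(\true)$ has polynomially many bits in $m$.

A \emph{query} $q$ is a ground literal.
An object is \emph{named} if it occurs in the model or the query.
A permutation of $D$ that fixes the named objects preserves both the weight of a world and the truth of $q$.

\emph{Binary evidence} $e$ gives a truth value to each of the $m^2$ atoms of a predicate $\pp$, and is written as a Boolean matrix $\matrp$.
Its \emph{Boolean rank} is the least $n$ for which there are unary relations $\pu_i,\pv_i$ that satisfy, for all $X$ and $Y$,
\begin{align}
 \pp(X,Y) \Leftrightarrow \big(\pu_1(X)\land\pv_1(Y)\big)\lor\dots\lor\big(\pu_n(X)\land\pv_n(Y)\big). \label{f:rank}
\end{align}

\subsection{Colored Binary Evidence}

We will never compute the relations $\pu_i$ and $\pv_i$. It is enough that they exist.

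\begin{lemma}\label{lem:colors}
Given $\matrp$ of Boolean rank at most $n$, one can find in polynomial time a number $k\le 4^n$, a map $\gamma^*\colon D\to\{1,\dots,k\}$ and a set $T\subseteq\{1,\dots,k\}^2$ such that $\matrp_{a,b}=1$ exactly when $(\gamma^*(a),\gamma^*(b))\in T$.
\end{lemma}
\begin{proof}
Give two objects the same color when they have the same row and the same column.
The $2n$ bits $\pu_i(a),\pv_i(a)$ determine the row and column of $a$, so there are at most $4^n$ colors.
If $a,a'$ share a color and so do $b,b'$, then $\matrp_{a,b}=\matrp_{a',b}=\matrp_{a',b'}$.
Hence an entry depends only on the two colors, and $T$ can be read off the matrix.
\end{proof}

\begin{example}
The following matrix has Boolean rank two. Only its first two objects agree on both row and column, which leaves three colors.
\[
\matrp=\begin{bmatrix}1&1&1&0\\1&1&1&0\\0&0&0&1\\0&0&0&0\end{bmatrix},
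\qquad \gamma^*=(1,1,2,3),\qquad T=\{(1,1),(1,2),(2,3)\}.
\]
\end{example}

\section{Rational Digit Extraction}

Small coefficients $x_i$ can be read off the integer $\sum_i x_iB^i$ as its digits in base $B$.
A marginal reveals such a sum only after division by an unknown normalizing constant.
To get around this we use a textbook property of continued fractions, which is the only outside result in our proof.

\begin{quote}
\emph{Rounding}~\citep[Corollary~6.3a]{Sch86}.
Given a rational $\rho$ and a positive integer $U$, there is at most one rational with denominator at most $U$ at distance less than $1/(2U^2)$ from $\rho$.
If it exists, it can be found in polynomial time.
\end{quote}

\begin{lemma}\label{lem:digits}
Let $\rho=\frac1S\sum_{i\ge0} x_iB^i$, where $x_i,S,U,B$ are nonnegative integers with $\sum_i x_i\le S$, $1\le S\le U$ and $B>2U^2$.
Given $\rho$, $U$, $B$ and $j$, one can compute $x_j/S$ in time polynomial in $j$ and the length of the input.
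\end{lemma}
\begin{proof}
The fraction $y_j=\frac1S\sum_{i\ge j}x_iB^{i-j}$ has denominator at most $U$, and $0\le\rho/B^j-y_j\le 1/B$.
Rounding $\rho/B^j$ therefore gives $y_j$.
Obtain $y_{j+1}$ likewise, and return $y_j-By_{j+1}=x_j/S$.
\end{proof}

\begin{example}
Let $x_0=2$, $x_1=1$, $S=U=3$ and $B=100$.
Then $\rho=34$, in which no denominator is visible.
Still, $0.34$ rounds to $y_1=1/3$, and $34-100/3=2/3=x_0/S$.
\end{example}

\section{Complexity of Low-Rank Evidence}\label{s:main}

We first specify the task.
The MLN $\Delta$ and a bound $n$ are fixed.
The input is binary evidence $e$ over $m$ objects, with Boolean rank at most $n$ and $W(e)>0$, and the output is $\Pr_m(q\,|\,e)$.
We treat $q$ as fixed, since there are finitely many queries up to renaming objects.

As in~\citep{VdBD13}, a model is \emph{domain-liftable} when its evidence-free marginals $\Pr_m(q)$ can be computed in time polynomial in $m$.
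The proof in~\citep{VdBD13} runs inference on the model $\Delta^{(n)}$, which is $\Delta$ together with Formula~\ref{f:rank} as a hard formula over $2n$ new predicates.
We use models of the same kind, and also let the new predicates have a prior.
A \emph{unary extension} of $\Delta$ introduces new predicates of arity at most one, and adds
\begin{itemize}
\item one hard formula of the shape of Formula~\ref{f:rank}, with any number of disjuncts, in which the $\pu_i,\pv_i$ are new predicates that need not be distinct, and
\item finitely many quantifier-free formulas over the new predicates alone, each with at most one logical variable and then possibly padded.
\end{itemize}
To \emph{pad} a formula with $j$ variables is to conjoin it with tautologies in $j$ further logical variables, such as $\pc(Y)\lor\neg\pc(Y)$.
This only multiplies its number of true groundings by $m^j$.

\begin{theorem}[Van den Broeck and Darwiche~\citep{VdBD13}, with explicit hypothesis]\label{thm:main}
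Let $\Delta$ be an MLN whose unary extensions are domain-liftable, such as any member of a domain-liftable class that is closed under unary extensions.
For binary evidence $e$ of bounded Boolean rank, $\Pr_m(q\,|\,e)$ can be computed in time polynomial in $m$.
\end{theorem}

\begin{proof}
We may assume $m\ge2$.
Take $k$, $\gamma^*$ and $T$ from Lemma~\ref{lem:colors}.
A \emph{coloring} is any map $\gamma\colon D\to\{1,\dots,k\}$ that agrees with $\gamma^*$ on the named objects.
Through $T$, it defines evidence $e_\gamma$ on $\pp$, and $e_{\gamma^*}=e$.
Record its class sizes as the base-$m^2$ digits of
\[
h(\gamma)=\sum_{i=1}^k|\gamma^{-1}(i)|\;m^{2(i-1)} \;<\; m^{2k}.
\]
If $h(\gamma)=h(\gamma^*)$, the class sizes agree, so a permutation that fixes the named objects carries $\gamma$ to $\gamma^*$.
Thus, for $g\in\{q,\true\}$,
\begin{align}
h(\gamma)=h(\gamma^*)\quad\text{implies}\quad W(g\land e_\gamma)=W(g\land e). \label{eq:sym}
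\end{align}

Fix a constant $d$ such that $U=2^{m^d}\ge 4^{nm}\,W(\true)$ for all $m\ge2$, and let $B=2^{m^{d+2}}\ge U^4>2U^2$.
Let $\Delta_1$ extend $\Delta$ with unary predicates $\pc_1,\dots,\pc_k$, an atom $\ps$ of arity zero, and the formulas
\begin{align*}
\text{hard}\quad & \pp(X,Y)\Leftrightarrow\textstyle\bigvee_{(i,j)\in T}\big(\pc_i(X)\land\pc_j(Y)\big),\\
\text{hard}\quad & \text{exactly one of }\pc_1(X),\dots,\pc_k(X),\\
\text{hard}\quad & \pc_{\gamma^*(a)}(a), \text{ for each named object } a,\\
\text{factor }2\quad & \ps\land\pc_i(X), \text{ padded with } d+2i \text{ variables, for } i=1,\dots,k.
\end{align*}
Let $\Delta_2$ be $\Delta_1$ with the further hard formula $\ps$.
These are unary extensions that depend only on $k$, $T$ and the colors of the named objects.
They come from a finite list that does not depend on the input, so we can compute $\Pr_{\Delta_1}(\ps)$ and $\Pr_{\Delta_2}(q)$ over $D$ in polynomial time.

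The added hard formulas say that the $\pc_i$ describe a coloring $\gamma$ and that $e_\gamma$ holds.
The added soft formulas contribute $B^{h(\gamma)}$ when $\ps$ is true, and $1$ when it is false.
The worlds with $\ps$ false therefore have total weight $S=\sum_\gamma W(e_\gamma)$, where $1\le W(e)\le S\le U$, and
\[
\rho_g \;:=\; \frac{\Pr_{\Delta_1}(g\land\ps)}{\Pr_{\Delta_1}(\neg\ps)}\;=\;\frac1S\sum_\gamma W(g\land e_\gamma)\,B^{h(\gamma)}.
\]
Our two marginals give $\rho_{\true}=\Pr_{\Delta_1}(\ps)/(1-\Pr_{\Delta_1}(\ps))$ and $\rho_q=\rho_{\true}\cdot\Pr_{\Delta_2}(q)$.

Apply Lemma~\ref{lem:digits} to $\rho_g$, with $x_i=\sum_{\gamma:\,h(\gamma)=i}W(g\land e_\gamma)$ and $j=h(\gamma^*)$.
The $x_i$ sum to at most $S$, and $j$ and all bit lengths are polynomial in $m$.
By~\eqref{eq:sym}, the result is $N\cdot W(g\land e)/S$, where $N\ge1$ counts the colorings with $h(\gamma)=j$.
Dividing the result for $g=q$ by the result for $g=\true$ cancels $N$ and $S$, and leaves $W(q\land e)/W(e)=\Pr_m(q\,|\,e)$.
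\end{proof}

The atom $\ps$ and the padding serve only to keep the factors fixed.
Suppose instead, as in~\citep{Kuz21}, that inference is also polynomial in the bit length of the factors.
Then a \emph{single} marginal suffices, by the quadratic penalty familiar from Ising encodings~\citep{Luc14}.
Put $t=4U^3$ and let $n_i$ be the size of class $i$ of $\gamma^*$.
Replace the added soft formulas by $\pc_i(X)$ with factor $t^{2n_i}$ and $\pc_i(X)\land\pc_i(Y)$ with factor $1/t$.
A coloring with class sizes $m_i$ now receives a factor proportional to $t^{-\sum_i(m_i-n_i)^2}$.
By~\eqref{eq:sym}, the marginal of $q$ is
\[
\frac{N\cdot W(q\land e)+\varepsilon'}{N\cdot W(e)+\varepsilon}\qquad\text{with}\qquad 0\le\varepsilon'\le\varepsilon\le \frac St\le\frac1{4U^2}.
\]
This lies within $\varepsilon$ of $\Pr_m(q\,|\,e)$, whose denominator is at most $U$. One rounding gives the posterior exactly.

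\section{Scope of the Hypothesis}

The proof is complete, and nothing below is needed for it.
This section examines the hypothesis of Theorem~\ref{thm:main} through three questions.
\begin{description}
\item[Q1] Does it hold for two-variable MLNs, the class singled out in~\citep{VdBD13}?
\item[Q2] Does it hold for every model that the original argument covers?
\item[Q3] Would liftability of $\Delta$, or of $\Delta$ and all $\Delta^{(n)}$, be enough?
\end{description}

For \textbf{Q1}, let the formulas of $\Delta$ be quantifier-free with at most two logical variables (hard formulas are implicitly universal).
A formula with factor $\lambda$ that is padded with $j$ variables acts as an unpadded one with factor $\lambda^{m^j}$.
A unary extension of $\Delta$ is thus a two-variable MLN whose factors have polynomially many bits, and the standard evidence-free computation~\citep{VdB11,BVGS15} applies.
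We recall it to show that constants do no harm.

Atoms with three or more unnamed objects occur in no ground formula and can be ignored.
Enumerate the constantly many assignments to the atoms without unnamed objects; each of them decides $q$.
The \emph{type} of an unnamed object is the assignment to the atoms in which it is the only unnamed object.
There is a constant number $r$ of types.
Given the types, the atoms on different pairs of unnamed objects are summed out independently.
With $m'$ unnamed objects, each enumerated assignment has total weight
\[
\alpha_0\sum_{m_1+\dots+m_r=m'}\binom{m'}{m_1,\dots,m_r}\prod_i\alpha_i^{m_i}\beta_{ii}^{\binom{m_i}{2}}\prod_{i<j}\beta_{ij}^{m_im_j}.
\]
Here $\alpha_0$ is the weight of the groundings on no unnamed object, $\alpha_i$ that of the groundings on one object of type $i$, and $\beta_{ij}$ that of the groundings on a pair of types $i,j$, summed over the atoms on that pair.
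The sum has polynomially many terms of polynomial length, so the answer to \textbf{Q1} is yes.

For \textbf{Q2}, recall that the original argument ends by conditioning $\Delta^{(n)}$ on unary evidence.
Whenever such conditioning is tractable, our hypothesis holds.

\begin{proposition}\label{prop:noloss}
Suppose that for every $n$, marginals of $\Delta^{(n)}$ given any set of unary ground literals can be computed in time polynomial in $m$.
Then every unary extension of $\Delta$ is domain-liftable.
\end{proposition}
\begin{proof}
Consider an extension whose formula for $\pp$ has $n$ disjuncts.
An assignment $\tau$ to its new atoms defines evidence $e_\tau$ on $\pp$, and receives from the other added formulas a weight $\theta(\tau)$ that is computable in polynomial time.
The marginal of $q$ is
\[
\sum_\tau\theta(\tau)\,W(q\land e_\tau)\Big/\sum_\tau\theta(\tau)\,W(e_\tau),
\]
where a query on a new predicate is evaluated by $\tau$.
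The terms are invariant under permutations of the unnamed objects.
An orbit is specified by the values of the new atoms without unnamed objects, and by the number of unnamed objects with each combination of new unary atoms.
So there are polynomially many orbits, their sizes are multinomial coefficients, and it suffices to evaluate one $\tau$ from each.

In $\Delta^{(n)}$, the $2nm$ unary literals that correspond to $\tau$ have joint probability $W(e_\tau)/Z$, where $Z$ does not depend on $\tau$.
The chain rule gives this number as a product of posteriors under unary evidence, stopping if a factor is zero.
At most one more posterior gives $W(q\land e_\tau)/Z$.
The constant $Z$ cancels in the quotient.
\end{proof}

For \textbf{Q3}, we show that a symmetry can hide any inference problem from all evidence-free marginals.

\begin{proposition}\label{prop:literal}
For every MLN $\Delta_0$ there is an MLN $\Delta$ such that $\Delta$ and all $\Delta^{(n)}$ are domain-liftable, and the marginals of $\Delta_0$ are posteriors of $\Delta$ under evidence of Boolean rank one.
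\end{proposition}
\begin{proof}
Take a new binary predicate $\pp$, a new atom $\pz$ of arity zero, and two objects $a\ne b$.
Let $\sigma$ be the ground formula saying that at least two of $\pp(a,b)$, $\neg\pp(b,a)$ and $\pz$ hold.
Obtain $\Delta$ by replacing every atom $A$ of $\Delta_0$, other than equalities, by $A\Leftrightarrow\sigma$.

Once $\pp$ and $\pz$ are fixed, $\Delta$ is $\Delta_0$ if $\sigma$ holds, and $\Delta_0$ with all atoms negated otherwise.
These have the same total weight.
Hence $\pz$ and the atoms of $\pp$ are independent fair coins in $\Delta$.
In $\Delta^{(n)}$ the same is true of $\pz$ and the atoms of the $\pu_i,\pv_i$, and each atom of $\pp$ has probability $1-(3/4)^n$.
In both models, swapping $a$ with $b$ and negating $\pz$ preserves the distribution of the coins and negates $\sigma$, so $\Pr(\sigma)=\frac12$.
An atom with marginal $\pi$ in $\Delta_0$ then has marginal $\frac12\pi+\frac12(1-\pi)=\frac12$.
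All marginals are thus independent of $m$, and the models are domain-liftable.

The evidence in which $\pp(a,b)$ is the only true atom has Boolean rank one.
It forces $\sigma$, and so restores the marginals of $\Delta_0$.
\end{proof}

If either weaker hypothesis in \textbf{Q3} were enough, every MLN would therefore be domain-liftable.
However, if $\mathrm{NETIME}\ne\mathrm{ETIME}$ (nondeterministic and deterministic time $2^{O(n)}$), there is a fixed MLN of hard quantified formulas whose marginals cannot be computed in time polynomial in $m$~\citep[proof of Theorem~4.1]{Jae15}.
Under that assumption the answer to \textbf{Q3} is no.
Since the evidence above can be expressed by unary evidence in $\Delta^{(1)}$, the unary evidence lemma quoted in~\citep{VdBD13} must also be read as a statement about suitable classes of models.

\section{Conclusions}

We gave a short proof that binary evidence of bounded Boolean rank is tractable in lifted inference.
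It groups equal rows and columns, asks for two evidence-free marginals, and rounds.
We also stated the closure hypothesis on which the theorem depends, showed that it covers every model that the original argument does, and showed that it cannot simply be dropped.

The reduction handles numbers of $O(m^{d+2+2k})$ bits, where $k$ can be as large as $4^n$, and we do not propose it as a practical algorithm.
The penalty variant uses numbers whose length has a degree independent of $k$.
It would be interesting to learn whether a moderate penalty gives useful approximate posteriors with existing lifted solvers.

\end{document}
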